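# Wide MAML Can Converge to Spurious Local Minima: A Null-Design Criterion and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Sun and Li showed that model-agnostic meta-learning (MAML) with a wide deep network reaches zero training loss if its Meta Neural Tangent Kernel (MetaNTK) has full rank. We show that this guarantee does not survive the loss of a single rank. We construct six tasks with $\pm1$ labels on which zero loss is attainable, yet gradient descent converges linearly to a spurious local minimum, with probability tending to one as the width grows. The limit network memorizes the support labels and never adapts. For $\tau$ inner steps, this trap is governed by a combinatorial condition: the centered query labels form a null $\tau$-design. It is possible with $m$ support samples per task exactly when $\tau<m$. Full rank does not make training efficient either. We give $N$ tasks with orthonormal inputs and a full-rank MetaNTK that require $2^{N/4}$ steps at every width above a fixed polynomial in $N$.

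## 1. Introduction

MAML [3] trains an initialization from which a few gradient steps on the support samples of a task give good predictions on its query samples. Wang et al. [1] analyzed this non-convex problem for networks of any depth. They obtained linear convergence to zero loss at large width, assuming in their appendix that the MetaNTK has full rank.

The corresponding assumption is harmless in supervised learning. There the neural tangent kernel (NTK) is singular only when inputs repeat [11], and no network can fit conflicting labels on a repeated input. MAML is different, because its purpose is to predict different labels for the same query when the support set changes. So we ask:

*If a wide network can fit the training tasks, does MAML find a fit?*

The answer is no, and additional width or time does not help. This raises a second question:

*If the MetaNTK has full rank and the inputs are well separated, does some large width give polynomial training time?*

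The answer is again no. Our contributions are as follows.

- **Spurious Convergence at Corank One.** On six realizable tasks that meet every other assumption of the convergence theorem of [1], gradient descent from Gaussian initialization converges to a non-global local minimum (Theorem 1).
- **A Sharp Criterion.** Null designs determine whether memorization traps training (Theorem 2). For $\tau$ inner steps, the trap needs $\tau+1$ support samples and $2^{\tau+1}$ tasks sharing a query. Our construction attains both bounds.
- **An Exponential Lower Bound at Full Rank.** Under all the assumptions of that theorem, training can take exponentially many steps, at polynomial widths as well as arbitrarily larger ones (Theorem 3).

## 2. Related Works

**MAML Optimization.** Fallah et al. [4] prove convergence to stationary points, and L. Wang et al. [5] bound the optimality gap of such points by an approximation error. The closest positive results are [1, 2]. On the negative side, Molybog and Lavaei [6] exhibit spurious local minima of MAML on one-dimensional control tasks. Yang and Hu [7] observe that kernel limits meta-learn poorly in experiments. To our knowledge, no earlier work shows that randomly initialized, arbitrarily wide networks converge to a spurious minimum of a realizable MAML objective.

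**Memorization.** Yin et al. [8] identified memorization in meta-learning and noted that MAML may stop at a point where it barely adapts. In their setting memorization has low training loss, and the harm appears on test tasks. In ours, memorization fails on the training tasks and still attracts gradient descent.

**Wide Networks.** Suboptimal local minima can exist for wide supervised networks [12], but gradient descent avoids them in the kernel regime [9, 10]. Our estimates at initialization use standard methods, namely Gaussian conditioning [13] and the Hessian bound of Liu, Zhu and Belkin [14]. Finn and Levine [15] prove approximate universality of MAML with sufficiently deep networks. We need exact interpolation at a prescribed depth and step size, and prove it directly.

**Combinatorial Tools.** Null designs, and parity as their basic example, are classical [16, 17]. So are $0/1$ matrices with exponentially small singular values [18].

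## 3. Preliminaries

**Few-Shot Learning.** Task $i\in[N]$ has a set $S_i$ of $m$ support inputs and a disjoint set $X_i$ of query inputs. A *slot* is a pair $q=(i,z)$ with $z\in X_i$, and it has a label $Y_q\in\mathbb R$. Our task families are *consistent*: an input $z$ has the same label $y(z)$ in every support set that contains it.

The *pool* $P\subset\mathbb R^d$ is the set of all inputs, and $p=|P|$. Throughout, $P$ consists of linearly independent unit vectors with nonnegative inner products. Its Gram matrix is $\Gamma$. A query is *private* if it occurs nowhere else.

**Neural Net Setup.** The network $f$ is fully connected, with a scalar output and $L\ge2$ hidden $\tanh$ layers of width $l$. We use the standard parameterization of [1, 10]. Weights are drawn from $\mathcal N(0,\sigma_w^2/\text{fan-in})$ and biases from $\mathcal N(0,\sigma_b^2)$, where $\sigma_w,\sigma_b>0$. All parameters are trained.

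We let $\theta$ be $\sqrt l$ times the vector of weights and biases. Step sizes $\lambda,\eta$ on $\theta$ then equal step sizes $\lambda/l,\eta/l$ on the weights, which is the scaling of [1].

**MAML.** From $\theta_i^0=\theta$, the inner loop takes $\tau\ge1$ steps
$$\theta_i^{s+1}=\theta_i^s-\lambda\sum_{z\in S_i}\big(f_{\theta_i^s}(z)-y(z)\big)\nabla f_{\theta_i^s}(z).$$
The meta-output at $q=(i,z)$ is $F_q(\theta)=f_{\theta_i^\tau}(z)$. The outer loop is
$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \mathcal L=\tfrac12\|F-Y\|^2 .$$
The MetaNTK is the limit in probability $\Phi=\lim_{l\to\infty}\nabla F(\theta_0)\nabla F(\theta_0)^\top$.

The convergence theorem of [1] makes four assumptions:

1. Inputs have norm at most one.
2. The support sets are pairwise distinct, and so are the query sets.
3. The hidden layers have equal widths.
4. $\Phi$ has full rank.

It applies to small $\lambda$ and to $\eta<2/(\sigma_{\max}(\Phi)+\sigma_{\min}(\Phi))$. Accordingly, we fix any $\kappa\in(0,1)$ and allow any
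$$0<\lambda\le\lambda_0,\qquad 0<\eta\le(2-\kappa)/\sigma_{\max}(\Phi),$$
both independent of $l$. Here $\lambda_0>0$ depends only on $L,\sigma_w,\sigma_b,m,\tau$.

## 4. Theoretical Results

**Notation.** Unless stated otherwise, constants $c,C>0$ depend only on $L,\sigma_w,\sigma_b,m,\tau,\lambda,\kappa$. For an input $z$ that lies in no support set, let $y(z)$ be its mean query label. Put
$$u_z=f_\theta(z)-y(z),\qquad G_{(i,z)}=F_{(i,z)}-y(z),\qquad e_{(i,z)}=Y_{(i,z)}-y(z),$$
so that $\mathcal L=\frac12\|G-e\|^2$.

A network *memorizes* if $u_z=0$ for every support input. Its inner loop does not move, so its loss is at least $\mathcal L_{\rm mem}=\frac12\|e\|^2$, with equality when $u=0$.

Let $J=\nabla u$ and $K_\theta=JJ^\top$, and let $\Theta=\lim_{l\to\infty}K_{\theta_0}$ be the NTK on $P$. Write $\mathbf 1_z$ for a coordinate vector and $D_i$ for the diagonal indicator matrix of $S_i$. For a symmetric matrix $K$, define $A(K)$ by its rows:
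$$A(K)_{(i,z)}=\mathbf 1_z^\top(I-\lambda KD_i)^\tau. \tag{1}$$
Lemma 2 in Appendix B gives $\Phi=A(\Theta)\,\Theta\,A(\Theta)^\top$. This is the composite kernel of [1], with the exact inner steps in place of their continuous-time approximation.

### 4.1 Convergence to a Spurious Local Minimum

**Definition 1 (Parity Family).** For $m\ge2$, take inputs $x,a_1,b_1,\dots,a_m,b_m$ and the following $N=2^m+m$ tasks.

- For each $I\subseteq[m]$, a *parity task* has support $\{b_j:j\in I\}\cup\{a_j:j\notin I\}$ and query $x$ with label $(-1)^{|I|}$.
- For each $j\in[m]$, an *anchor task* has support $\{a_k:k\ne j\}\cup\{b_{j+1}\}$, with indices modulo $m$, and query $a_j$ with label $y(a_j)$.

Every task also has one private query. The labels $y(z)\in\{\pm1\}$ of all inputs $z\ne x$ are arbitrary.

**Theorem 1 (Spurious Convergence).** *Let $\tau<m$. The parity family has the following properties.*

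*(a) Assumptions 1–3 hold, and $\Phi$ has corank $2^m-m-1$.*

*(b) For every $l\ge C$, some parameter has $\mathcal L=0$.*

*(c) There is $\rho<1$ such that for every $\delta>0$ there are $R,l^*$ with the following property. For each $l\ge l^*$, with probability at least $1-\delta$,*
$$\|\theta_t-\theta_\infty\|\le R\rho^t\quad\text{for all }t,$$
*where $\theta_\infty$ is a memorizing local minimizer of $\mathcal L$ with loss $\mathcal L_{\rm mem}=2^{m-1}$.*

For $\tau=1$ and $m=2$ there are six tasks, and the $12\times12$ MetaNTK has rank $11$.

**Main Proof Ideas.** At a memorizing network, the Jacobian of the meta-output is exactly $A(K_\theta)J$. Each row has degree at most $\tau$ in the indicators of the support set. Parity on more than $\tau$ bits is orthogonal to every such polynomial, whatever $K_\theta$ is. The unfitted labels therefore exert no force at a memorizing network. Nearby, their force is a vanishing multiple of $\|u\|$, and the remaining part of the gradient drives $u$ to zero.

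**Challenges.** A singular $\Phi$ alone only yields a plateau. At finite width the kernel moves, and a residual that never decays has unlimited time to move it. We must show that the whole infinite trajectory has bounded length. We must also construct a zero-loss network, which necessarily lies outside the ball where the kernel analysis is carried out.

### 4.2 Memorization and Null Designs

**Definition 2 (Null Design).** For $z\in P$ and $T\subseteq P$, let
$$E_z(T)=\sum_{i:\ z\in X_i,\ T\subseteq S_i}e_{(i,z)}.$$
The vector $e$ is a *null $k$-design* if $E_z(T)=0$ for all $z$ and all $|T|\le k$.

**Theorem 2 (Criterion).** *Fix a consistent family.*

*(a) If $e$ is a null $\tau$-design and $\operatorname{rank}\Phi=p$, then gradient descent converges as in Theorem 1(c) to a memorizing local minimizer with loss $\mathcal L_{\rm mem}$.*

*(b) If $e$ is not a null $\tau$-design, then for almost every $\Gamma$ there is $c_*>0$ with the following property. For every $\delta>0$ there are $t,l^*$ such that, for each $l\ge l^*$, we have $\mathcal L(\theta_t)\le\mathcal L_{\rm mem}-c_*$ with probability at least $1-\delta$.*

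**Remarks.** The rank in (a) is the largest possible for a pool of size $p$.

Suppose the supports are distinct and $e\neq0$ is a null $\tau$-design. Then $\tau<m$, because $E_z(S_i)=e_{(i,z)}$. Frankl and Pach [17] proved that a nonzero real function on the subsets of a finite set has at least $2^{\tau+1}$ nonzero values if its sum over the supersets of $T$ vanishes whenever $|T|\le\tau$. Hence at least $2^{\tau+1}$ tasks share a query. The parity family with $m=\tau+1$ attains both bounds.

### 4.3 Exponential Training Time at Full Rank

**Theorem 3 (Exponential Lower Bound).** *Let $\tau=1$ and $m=3$. For every odd $N\ge C$ there are $N$ tasks, with orthonormal inputs, two queries each and labels in $[-1,1]$, such that:*

*(a) Assumptions 1–4 hold, and $cN^{-2}2^{-N}\le\sigma_{\min}(\Phi)\le C2^{-N}$.*

*(b) For every $l\ge CN$, some parameter has $\mathcal L=0$.*

*(c) For every $l\ge N^{60}$, with probability at least $1-1/N$,*
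$$\mathcal L(\theta_t)\ge1\qquad\text{for all }t\le2^{N/4}.$$

**Remarks.** We have not optimized the exponents. By (a), the rate in [1] gives convergence in $2^{O(N)}$ steps once the width is exponentially large, so its exponential dependence on $N$ is necessary.

Part (c) does not follow from (a). At polynomial width, the fluctuations of the kernel are exponentially larger than $\sigma_{\min}(\Phi)$, and the proof must show that they give no shortcut.

For comparison, supervised training with bounded labels on the same inputs and widths converges at rate $1-c/N^2$. This follows from Lemma 3 with $G=u$, $e=0$, $\Phi=\Theta$ and $\eta=1/\|\Theta\|$.

## 5. Implications for Architecture Search

The second half of [1] searches for architectures that are trainable under MAML. With a stronger design, our local minima do not depend on the architecture or its width.

**Proposition 1 (Model-Agnostic Local Minima).** *Let $f_\theta$ be any model that is $C^3$ in $\theta$, and let $e$ be a null $2\tau$-design. Every $\bar\theta$ with $u(\bar\theta)=0$ and $A(K_{\bar\theta})$ injective is a local minimizer with loss $\mathcal L_{\rm mem}$.*

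The parity family with $m>2\tau$ is such a design. Its matrix $A(K)$ is injective for all small $\lambda$ whenever every $K(x,b_j)$ is nonzero (Appendix B.3).

## Conclusion

Over-parameterization does not by itself make MAML converge globally. One missing rank can trap training forever, and full rank still allows exponential time. These are worst-case results for full-batch gradient descent. They use exact relations among the labels, and we make no claim for randomly perturbed labels.

## Overview of the Appendix

- Appendix A gives the estimates for wide networks.
- Appendix B proves Theorems 1 and 2 and Proposition 1.
- Appendix C constructs the zero-loss networks.
- Appendix D proves Theorem 3.

## A. Estimates for Wide Networks

Put $\beta=l^{-1/4}$. Since $|\tanh|\le1$, we have $\mathbb E f_{\theta_0}(z)^2\le\sigma_w^2+\sigma_b^2$.

**Lemma 1 (Kernel and Curvature).** *There are $c_0,C_0>0$, depending only on $L,\sigma_w,\sigma_b$, such that:*

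*(i) $\Theta\succeq c_0\Gamma/d$, and all entries of $\Theta$ lie in $[c_0,C_0]$. Moreover $\Theta(z,z')=\phi(\langle z,z'\rangle)$ for a strictly increasing function $\phi$ on $[0,1]$.*

*(ii) If $l\ge C_0$, then with probability at least $1-p^2/l$, for all $\|\theta-\theta_0\|\le l^{1/10}$ and $z,z'\in P$,*
$$\|\nabla f_\theta(z)\|\le C_0,\qquad\|\nabla^2f_\theta(z)\|\le\beta,\qquad|K_\theta(z,z')-\Theta(z,z')|\le\beta .$$

*Proof.* Let $W^j$, $h^j$ and $g^j=\tanh h^j$ be the weights, pre-activations and activations of layer $j$, with $g^0=z$. Put $\delta^j=\partial f/\partial h^j$ and $\alpha^j=(W^{j+1})^\top\delta^{j+1}$. Thus $\delta^{L+1}=1$ and $\delta^j=\tanh'(h^j)\circ\alpha^j$, where $\circ$ is the entrywise product. Then
$$K_\theta(z,z')=\sum_{j=0}^{L}\frac{1+\langle g^j(z),g^j(z')\rangle}{l}\,\langle\delta^{j+1}(z),\delta^{j+1}(z')\rangle .$$
Let $\varepsilon=l^{-1/2}\log l$. For a fixed pair $z,z'$, each estimate below fails with probability at most $Cl\,e^{-c\log^2l}$. A union bound gives the stated probability.

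**Step I. Derivatives.** At initialization $\|W^j\|\le C$ for $j\ge2$, and this persists on the ball. Denote derivatives along a unit direction of $\theta$ by dots. The derivatives of the weights and biases have norm at most $l^{-1/2}$, and $\|g^j\|\le\sqrt l$. Induction gives $\|\dot h^j\|\le C$, hence $\|\nabla f\|\le C$. Next,
$$\ddot f=\sum_{j=1}^L\Big(2\langle\delta^{j+1},\dot W^{j+1}\dot g^j\rangle+\langle\alpha^j,\tanh''(h^j)\circ\dot h^j\circ\dot h^j\rangle\Big),$$
so $\|\nabla^2f\|\le C(l^{-1/2}+\max_j\|\alpha^j\|_\infty)$.

At initialization, $\alpha^j$ is a matrix of bounded norm applied to the independent Gaussian vector $(W^{L+1})^\top$. Hence $\|\alpha_0^j\|_\infty\le C\varepsilon$. On the ball,
$$\|\delta^j-\delta_0^j\|\le\|\alpha^j-\alpha_0^j\|+Cl^{1/10}\|\alpha_0^j\|_\infty,\qquad \|\alpha^j-\alpha_0^j\|\le C\|\delta^{j+1}-\delta_0^{j+1}\|+Cl^{-2/5}.$$
Downward induction gives $\|\alpha^j\|_\infty\le Cl^{1/10}\varepsilon$. Therefore $\|\nabla^2f\|\le Cl^{1/10}\varepsilon$, and the entries of $K_\theta-K_{\theta_0}$ are at most $Cl^{1/5}\varepsilon$ in absolute value. Both bounds are $o(\beta)$.

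**Step II. The initial kernel.** Define matrices indexed by $P$:
$$\Xi^1=\sigma_w^2\Gamma/d+\sigma_b^2\mathbf 1\mathbf 1^\top,\qquad \Xi^{j+1}=\sigma_w^2\Sigma^j+\sigma_b^2\mathbf 1\mathbf 1^\top .$$
Here $\Sigma^j$ and $\dot\Sigma^j$ are the second-moment matrices of $\tanh Z$ and $\tanh'Z$ for $Z\sim\mathcal N(0,\Xi^j)$. Their entries are Lipschitz in the covariance, because $\tanh$ has bounded derivatives. Hoeffding's inequality, applied layer by layer, shows that the corresponding averages over neurons are within $C\varepsilon$ of $\Sigma^j$ and $\dot\Sigma^j$.

Fix $j<L$, and let $\Pi$ project onto the span of $g^j(z),g^j(z')$. Set $\widetilde W=W^{j+1}(I-\Pi)+W'\Pi$, where $W'$ is a fresh copy of $W^{j+1}$. Given the first $j$ layers, $\widetilde W$ has the law of $W^{j+1}$ and is independent of $\delta^{j+1}(z),\delta^{j+1}(z')$. For either input,
$$\alpha^j-\widetilde W^\top\delta^{j+1}=\Pi\alpha^j-\Pi\widetilde W^\top\delta^{j+1}.$$
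Each term on the right is conditionally a centered Gaussian in at most two dimensions with covariance $O(1/l)$. For the first term, use the randomness of $W^{L+1}$; for the second, use that of $\widetilde W$. So both have norm at most $C\varepsilon$. Bernstein's inequality over the columns of $\widetilde W$ now gives
$$\langle\delta^j(z),\delta^j(z')\rangle=\sigma_w^2\dot\Sigma^j(z,z')\langle\delta^{j+1}(z),\delta^{j+1}(z')\rangle+O(\varepsilon).$$
For $j=L$, the same holds with $\widetilde W=W^{L+1}$. Thus $K_{\theta_0}$ is entrywise within $C\varepsilon$ of
$$\Theta=\sum_{j=1}^L\Sigma^j\circ(\sigma_w^2\dot\Sigma^{j+1})\circ\dots\circ(\sigma_w^2\dot\Sigma^L).$$

**Step III. Positivity.** The matrix $\Xi^j$ has a constant diagonal in $[\sigma_b^2,\sigma_b^2+\sigma_w^2]$. By the Hermite expansion, $\Sigma^j$ and $\dot\Sigma^j$ are entrywise power series in $\Xi^j$ with nonnegative coefficients. The linear coefficient of $\Sigma^j$ is $(\mathbb E\tanh'Z_z)^2\ge c$. By induction and the Schur product theorem, $\Theta-c\,\Xi^1$ is positive semidefinite and entrywise nonnegative. Every summand of $\Theta(z,z')$ is nondecreasing in $\langle z,z'\rangle$, and $\Sigma^L(z,z')$ is strictly increasing. This proves (i). ∎

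## B. Proof of Convergence to Memorization

### B.1 Helper Lemmas

Both lemmas hold for any choice of the values $y(z)$ outside the supports. Let $\mathcal B$ be the closed ball of radius $R$ around $\theta_0$.

**Lemma 2 (Inner Loop).** *Assume the event of Lemma 1(ii), and let $\max(1,\|u(\theta_0)\|_\infty)\le R\le cl^{1/10}$. For $\theta\in\mathcal B$ and $q=(i,z)$, put $r_q=\max_{w\in S_i}|u_w|$. Then $\|u\|_\infty\le CR$ and*
$$|G_q-(A(K_\theta)u)_q|\le C\beta r_q^2,\qquad\|\nabla G_q-(A(K_\theta)J)_q\|\le C\beta r_q. \tag{2}$$
*Moreover, for $\theta,\theta'\in\mathcal B$, entrywise,*
$$\nabla G(\theta)\nabla G(\theta')^\top=A(\Theta)\Theta A(\Theta)^\top+O(\beta R). \tag{3}$$

*Proof.* The gradient bound gives $\|u\|_\infty\le CR$, so $\beta r_q\le C$. The support residuals at $\theta_i^s$ are at most $r_q+C_0\|\theta_i^s-\theta\|$. By induction, $\|\theta_i^s-\theta\|\le Cr_q$ for $s\le\tau$, and all inner iterates stay in the ball of Lemma 1.

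Along the inner trajectory, each $\nabla f(w)$ therefore changes by at most $C\beta r_q$. Hence, coordinatewise,
$$u(\theta_i^{s+1})=(I-\lambda K_\theta D_i)\,u(\theta_i^s)+O(\beta r_q^2).$$
Iterating proves the first bound in (2).

The Jacobian of one inner step is
$$I-\lambda\sum_{w\in S_i}\big(\nabla f(w)\nabla f(w)^\top+u_w\nabla^2f(w)\big)\Big|_{\theta_i^s}=I-\lambda J^\top D_iJ+O(\beta r_q).$$
The chain rule and the identity $J(I-\lambda J^\top D_iJ)^\tau=(I-\lambda K_\theta D_i)^\tau J$ prove the second bound.

Finally, each row of $A(K)$ has at most $m+1$ nonzero entries, which are fixed polynomials in $K$. Also $J(\theta)J(\theta')^\top=\Theta+O(\beta R)$ entrywise. This gives (3). ∎

**Lemma 3 (Trapping).** *Let $\Pi\neq0$ be the orthogonal projection onto a span of eigenvectors of $\Phi$ with eigenvalues at least $\nu_0>0$. Put*
$$\nu=\tfrac\kappa2\min(\nu_0,1),\qquad\Lambda=\sqrt{1+\|\Phi\|},\qquad\xi=\frac{\nu}{8\Lambda},\qquad\rho=1-\frac{\eta\nu}2 .$$
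*Suppose that for some $\gamma\ge0$ the following hold throughout $\mathcal B$:*

- *(H1) $\|\nabla G(\theta)\nabla G(\theta')^\top-\Phi\|\le\xi$;*
- *(H2) $\|\nabla G^\top e\|\le\xi\|G\|+\gamma$;*
- *(H3) $\|(I-\Pi)G\|\le\frac12\|G\|+\gamma$.*

*Write $G_t=G(\theta_t)$. If*
$$8\Lambda\|G_0\|/\nu+21\Lambda^2\gamma\eta\,t_*/\nu\le R, \tag{4}$$
*then for all $t\le t_*$ we have $\theta_t\in\mathcal B$ and*
$$\|G_t\|\le2\rho^t\|G_0\|+\frac{10\Lambda\gamma}\nu,\qquad\|\theta_{t+1}-\theta_t\|\le\eta\Big(4\Lambda\rho^t\|G_0\|+\frac{21\Lambda^2\gamma}\nu\Big). \tag{5}$$

*Proof.* The step-size condition gives $\|(I-\eta\Phi)\Pi\|\le\max(1-\eta\nu_0,1-\kappa)\le1-\eta\nu$. By (H1), $\|\nabla G\|\le\Lambda$. By (H3), $\|G\|\le2\|\Pi G\|+2\gamma$.

We prove by induction that $\theta_t\in\mathcal B$ and
$$\|\Pi G_t\|\le\rho^t\|G_0\|+4\Lambda\gamma/\nu. \tag{6}$$
Suppose this holds up to time $t$. By (H2), $\|\theta_{t+1}-\theta_t\|\le\eta(2\Lambda\|G_t\|+\gamma)$, so (5) holds up to time $t$. If $t+1\le t_*$, summing (5) and using (4) gives $\theta_{t+1}\in\mathcal B$.

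Let $\bar D$ be the average of $\nabla G$ on the segment from $\theta_t$ to $\theta_{t+1}$. Then $G_{t+1}=G_t-\eta\bar D\,\nabla G(\theta_t)^\top(G_t-e)$. By (H1) and (H2),
$$\|G_{t+1}-(I-\eta\Phi)G_t\|\le\eta\big(\tfrac\nu4\|G_t\|+\Lambda\gamma\big).$$
It follows that $\|\Pi G_{t+1}\|\le\rho\|\Pi G_t\|+2\eta\Lambda\gamma$, which gives (6) at time $t+1$. ∎

### B.2 Proof of Theorem 2

In this proof, constants may depend on the family, and $o(1)$ refers to $l\to\infty$ with $R$ fixed. Choose $B\ge1$ so that, for large $l$, with probability at least $1-\delta$, Lemma 1(ii) holds and $\|u(\theta_0)\|,\|G_0\|,\|G_0-e\|\le B$. This is possible by Markov's inequality and (2). Let $\Pi$ project onto the range of $\Phi$. Since $\Theta\succ0$, this is also the range of $A(\Theta)$.

**Part (a).** By (1), row $(i,z)$ of $A(K)$ is a polynomial of degree at most $\tau$ in the indicators $\chi_w=\mathbb 1[w\in S_i]$. Its coefficients depend only on $z$ and $K$. The design condition therefore gives
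$$A(K)^\top e=0\quad\text{for every }K. \tag{7}$$

Let $\nu_0$ be the least positive eigenvalue of $\Phi$, and take $R=16\Lambda B/\nu$. On $\mathcal B$, (2) gives $G=A(\Theta)u+o(1)\|u\|$. The rank assumption makes $A(\Theta)$ injective. Hence
$$\|u\|\le C\|G\|,\qquad\|(I-\Pi)G\|=o(1)\|G\|.$$
Combining (2) with (7) at $K=K_\theta$ gives
$$\|\nabla G^\top e\|=o(1)\|G\|,\qquad|\langle e,G\rangle|=o(1)\|G\|^2 .$$

Together with (3), these verify (H1)–(H3) with $\gamma=0$. Lemma 3 thus applies for all $t$. The iterates converge to a point $\theta_\infty$ with $\|\theta_t-\theta_\infty\|\le\frac R2\rho^t$, and $G(\theta_\infty)=0$. In particular, $u(\theta_\infty)=0$ and $\theta_\infty$ is interior to $\mathcal B$. On all of $\mathcal B$,
$$\mathcal L=\tfrac12\|e\|^2+\tfrac12\|G\|^2-\langle e,G\rangle\ge\mathcal L_{\rm mem}+\tfrac14\|G\|^2. \tag{8}$$
So $\theta_\infty$ is a local minimizer.

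**Part (b).** Choose $z$ and $T=\{z_1,\dots,z_s\}$ with $s\le\tau$ and $E_z(T)\ne0$. Then $z\notin T$. Put $z_0=z$. Fix the diagonal of $K$ at $\phi(1)$, and regard coordinate $z_s$ of $A(K)^\top e$ as a polynomial in the off-diagonal entries.

Expand (1) as a sum over walks of length $\tau$. The monomial $K_{z_0z_1}\cdots K_{z_{s-1}z_s}$ arises only from walks that follow $z_0,\dots,z_s$, possibly with pauses, in tasks with $z\in X_i$ and $T\subseteq S_i$. A pause has weight $1$ at $z_0$ and weight $1-\lambda\phi(1)>0$ in $T$. The coefficient of this monomial is therefore a nonzero multiple of $E_z(T)$.

So the polynomial is nonzero. Since $\phi$ is injective, Fubini's theorem and induction on the number of variables give $A(\Theta)^\top e\ne0$ for almost every $\Gamma$. Equivalently, $\Pi e\ne0$.

Fix $t$ and take $R=B+2t\eta\Lambda B$. By (3), the mean value formula, and $\|I-\eta\Phi\|\le1$, the first $t$ iterates have residual norm at most $2B$ and stay in $\mathcal B$. They satisfy
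$$G_t-e=(I-\eta\Phi)^t(G_0-e)+o(1).$$
By (2), $(I-\Pi)G_0=o(1)$. With $\varrho=\|(I-\eta\Phi)\Pi\|<1$, we obtain
$$2\mathcal L(\theta_t)\le\|e\|^2-\|\Pi e\|^2+\varrho^{2t}B^2+o(1).$$
Take $c_*=\|\Pi e\|^2/4$, then $t$ large, then $l$ large. ∎

### B.3 Proof of Theorem 1

The supports are distinct. Indeed, a parity support meets every pair $\{a_j,b_j\}$, whereas anchor $j$ misses exactly pair $j$. The private queries make the query sets distinct.

Next we show that $A(K)$ is injective for small $\lambda$ if every $K(x,b_j)\ne0$. Suppose $A(K)u=0$, and let $\mu=\max_j\max(|u_{a_j}|,|u_{b_j}|)$. Row $(i,z)$ reads
$$u_z=\lambda\tau\sum_{w\in S_i}K(z,w)u_w+O(\lambda^2\mu),$$
with an implied constant independent of $\lambda$. The anchors give $u_{a_j}=O(\lambda\mu)$. Subtracting the parity rows for $I=\{j\}$ and $I=\emptyset$ gives
$$K(x,b_j)u_{b_j}=K(x,a_j)u_{a_j}+O(\lambda\mu).$$
Thus $\mu=O(\lambda\mu)$, which forces $\mu=0$ for small $\lambda$. The remaining coordinates of $u$ vanish by their own rows.

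By Lemma 1(i), this applies to $K=\Theta$ for $\lambda\le\lambda_0$. Hence $\operatorname{rank}\Phi=p=2m+1+N$. There are $2N$ slots, so the corank is $2^m-m-1$. This proves (a).

Part (b) is Lemma 4 in Appendix C, with $U=\{b_1,\dots,b_m\}$.

For (c), note that $y(x)=0$. So $e$ equals $(-1)^{|I|}$ on the slots of $x$ and vanishes elsewhere. A set $T$ with $|T|<m$ misses some pair $\{a_j,b_j\}$, and toggling $j\in I$ cancels the terms of $E_x(T)$ in pairs. Thus $e$ is a null $(m-1)$-design, and Theorem 2(a) applies. ∎

### B.4 Proof of Proposition 1

Let $J_w$ and $H_w$ be the gradient and Hessian of $f_\theta(w)$. Uniformly for $\theta$ near $\bar\theta$, Taylor expansion gives $\theta_i^s-\theta=d_s+d_s'+O(\|u\|^3)$, where $d_0=d'_0=0$ and
$$d_{s+1}=d_s-\lambda\sum_w\chi_w(u_w+J_w^\top d_s)J_w,$$
$$d'_{s+1}=d'_s-\lambda\sum_w\chi_w\Big[\big(J_w^\top d'_s+\tfrac12d_s^\top H_wd_s\big)J_w+(u_w+J_w^\top d_s)H_wd_s\Big].$$
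By induction, $d_s$ and $d'_s$ have degrees at most $s$ and $2s$ in $\chi$. Moreover,
$$G_{(i,z)}=u_z+J_z^\top(d_\tau+d'_\tau)+\tfrac12d_\tau^\top H_zd_\tau+O(\|u\|^3).$$
The design annihilates the explicit terms, so $\langle e,G\rangle=O(\|u\|^3)$. Since $G=A(K_\theta)u+O(\|u\|^2)$, injectivity gives $\|G\|\ge c\|u\|$ near $\bar\theta$. Hence (8) holds near $\bar\theta$. ∎

## C. Construction of Zero-Loss Networks

**Lemma 4 (Exact Interpolation).** *Consider a consistent family with an input $x$ that lies in no support. Suppose every other input $z$ has $|y(z)|\le1$ and occurs as a query at most once, with label $y(z)$. Let $Q$ be the set of these queries, and let $U=P\setminus(Q\cup\{x\})$. Suppose the sets $S_i\cap U$ are distinct among the tasks that query $x$. Then zero loss is attainable for every $l\ge C(N+p)$, whatever the labels of $x$.*

*Proof.* We work with the unscaled weights, whose inner step size is $\epsilon=\lambda/l$. The plan is to let adaptation record the task in one neuron. Additional neurons, saturated on all inputs other than $x$, then read this record.

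**Step I. A base network.** In each hidden layer, reserve one neuron for each $z\in P$. Use a dual basis of $P$ as first-layer weights, identity weights between reserved neurons, and zero hidden biases. On input $z$, the reserved activations in layer $j$ equal $\pi_j\mathbf 1_z$, where $\pi_0=1$ and $\pi_j=\tanh\pi_{j-1}$.

In layer $L$, also reserve one *reader* for each task that queries $x$. For now, replace each reader by the constant $-1$, with a trainable output weight that starts at zero. Give all other neurons zero incoming weights, biases and outgoing weights. These values stay zero under gradient descent.

Set the output bias to $-2$ and the output weight of neuron $x$ to $1$. For $z\ne x$, set the output weight to $(y(z)+2+u_z)/\pi_L$. Then $f(z)=y(z)+u_z$, and we regard $u\in\mathbb R^{P\setminus\{x\}}$ as free.

Let $\psi$ be the activation of neuron $x$ in layer $L-1$. Before adaptation, $\psi(x)=\pi_{L-1}$ and $\psi(z)=0$ for $z\ne x$, independently of $u$. At $u=0$, for $z\neq x$,
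$$c_z:=\langle\nabla\psi(x),\nabla f(z)\rangle=\sum_{j=1}^{L-1}\big(1+\langle g^{j-1}(x),g^{j-1}(z)\rangle\big)\prod_{k=j}^{L-1}\tanh'(\pi_{k-1})\in[c,C].$$
The Gram matrix $\bar K$ of the gradients $\nabla f(z)$ has entries $O(N+p)$. Put $\zeta=\epsilon(N+p)$, which is small by the assumption on $l$.

**Step II. Recording the task.** Let $H(u)\in\mathbb R^Q$ list the residuals at the queries in $Q$ after adaptation. Let $\psi_i(u)$ be $\psi(x)$ after adaptation to task $i$.

At $u=0$ the inner loop does not move. To first order in $u$, one inner step multiplies the residual vector by $I-\epsilon\bar KD_i$. Hence, with errors measured in $\ell_1$,
$$\nabla H_z(0)=\mathbf 1_z+O(\zeta),\qquad\nabla\psi_i(0)=-\epsilon\tau\Big(\sum_{z\in S_i}c_z\mathbf 1_z+O(\zeta)\Big).$$
The implicit function theorem solves $H=0$ for $u_Q$ as a function of $u_U$. Its derivative at zero has $\ell_\infty$ operator norm $O(\zeta)$. Along this solution, the gradient of $\psi_i$ in $u_U$ at zero is
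$$-\epsilon\tau\Big(\sum_{z\in S_i\cap U}c_z\mathbf 1_z+O(\zeta)\Big).$$
These gradients are pairwise distinct for the tasks that query $x$.

Move a short distance in a direction that separates them. We obtain $u^*$ with these properties:

- $H(u^*)=0$, and $\partial H/\partial u_Q$ is invertible there.
- The values $\psi_i(u^*)$ are distinct and exceed $\pi_{L-1}/2$.
- At every inner iterate of every task, $\psi(z)<\pi_{L-1}/4$ for all $z\ne x$.

Fix $u_U=u_U^*$. Renumber the tasks that query $x$, and choose thresholds such that
$$\pi_{L-1}/2=t_1<\psi_1(u^*)<t_2<\psi_2(u^*)<\cdots.$$

**Step III. Reading the task.** Give reader $k$ the pre-activation $M(\psi-t_k)$ and the output weight $v_k$. Add $\sum_kv_k$ to the output bias, and let $M\to\infty$.

On inputs other than $x$, the readers tend to $-1$, and every gradient that passes through them is $O(Me^{-cM})$. By induction over the inner steps, all parameter updates converge to those of the base network. The updates of the readers' incoming weights and biases tend to zero. The convergence is uniform for $u_Q$ near $u_Q^*$ and bounded $v$.

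On input $x$, after adaptation to task $i$, reader $k$ tends to $+1$ if $k\le i$ and to $-1$ otherwise. Let $\Psi_M(u_Q,v)$ be the vector of all query residuals. It converges locally uniformly to
$$\Psi(u_Q,v)=\Big(H(u_Q,u_U^*),\ \big(\varphi_i(u_Q)+2\textstyle\sum_{k\le i}v_k\big)_i\Big)$$
for some smooth functions $\varphi_i$.

Solving the triangular system in $v$ gives a zero of $\Psi$ with invertible Jacobian. Let $\Psi^{-1}$ be the local inverse. For large $M$, the continuous map $w\mapsto w-\Psi_M(\Psi^{-1}(w))$ sends a small closed ball around $0$ into itself. Brouwer's theorem gives a fixed point, and hence an exact zero of $\Psi_M$. ∎

## D. Proof of the Exponential Lower Bound

### D.1 The Chain Family

Write $N=2n+3$. Take an input $x$ and pairs $V_j=\{a_j,b_j\}$ for $0\le j\le n$. All support labels are zero. There are three kinds of task.

- **Forward tasks, of level $j$** $(0\le j<n)$. For each $z\in V_{j+1}$, the support is $V_j\cup\{z\}$ and the query is $x$. Its label is $Y^{(0)}=-\frac12$ for $j=0$, and $Y^{(j)}=\frac32(-\frac12)^j$ for $j\ge1$.
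- **Backward tasks, of level $0$.** For each $z\in V_0$, the support is $V_1\cup\{z\}$ and the query is $x$, with label $1$.
- **One anchor task, of level $0$.** The support is $\{b_0,a_1,a_2\}$ and the query is $a_0$, with label $0$.

Each task also has a private query with label $0$. There are $2N$ slots and $p=2N$ inputs, which we take to be the standard basis of $\mathbb R^{2N}$.

Assumptions 1–3 hold. Distinct triples remain distinct after deleting $a_0$, so Lemma 4 proves Theorem 3(b).

In this appendix we set $y\equiv0$, including at $x$. Then $e=Y$ and $\|e\|^2\ge5/2$. The sums $E_x(\{z\})$ are:

| Location of $z$ | $E_x(\{z\})$ |
|---|---|
| $V_0$ | $2Y^{(0)}+1=0$ |
| $V_1$ | $Y^{(0)}+2Y^{(1)}+2=0$ |
| $V_j$, $2\le j<n$ | $Y^{(j-1)}+2Y^{(j)}=0$ |
| $V_n$ | $Y^{(n-1)}$ |

Also $3E_x(\emptyset)=\sum_zE_x(\{z\})=2Y^{(n-1)}$.

From now on, $K$ denotes any symmetric matrix with entries in $[c_0/2,2C_0]$. Coordinate $x$ of $A(K)^\top e$ is $E_x(\emptyset)$, and coordinate $z\ne x$ is $-\lambda K(x,z)E_x(\{z\})$. Hence, uniformly in $K$,
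$$\|A(K)^\top e\|_1\le C2^{-n}. \tag{9}$$

### D.2 A Weighted Inverse Bound

For $u\in\mathbb R^P$ and a support input $z$, put $w_z=u_x/3-\lambda K(x,z)u_z$. Let $s_j=w_{a_j}+w_{b_j}$. Let $H_j$ be the largest value of $|(A(K)u)_q|$ over the non-private slots of level $j$. Define
$$|u|_\omega=\max\Big(|u_x|,\ \max_j\max_{z\in V_j}\omega^j|u_z|\Big).$$

**Lemma 5 (Chain Estimate).** *For $\omega\in\{2/3,1\}$,*
$$|u|_\omega\le C\big(\max_j\omega^jH_j+\omega^n|s_n|\big),\qquad|s_n|\le C2^n\max_jH_j .$$

*Proof.* The slot of $x$ in a task with support $S$ has value $\sum_{z\in S}w_z$. Adding and subtracting the two forward rows of level $j$ gives
$$|2s_j+s_{j+1}|\le2H_j,\qquad|w_{a_{j+1}}-w_{b_{j+1}}|\le2H_j .$$
Likewise, the backward rows give $|2s_1+s_0|\le2H_0$ and $|w_{a_0}-w_{b_0}|\le2H_0$.

It follows that $|s_0|\le2H_0$ and $|s_{j+1}|\le2|s_j|+2H_j$. This proves the second claim.

For the first claim, let $Z=\max_j\omega^jH_j+\omega^n|s_n|$. We have
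$$\omega^j|s_j|\le\tfrac34\,\omega^{j+1}|s_{j+1}|+\omega^jH_j,$$
so $\omega^j|s_j|\le4Z$. The bounds on differences then give $\omega^j|w_z|\le CZ$ for $z\in V_j$.

Multiplied by $\lambda$, the value of the anchor row is
$$\frac{u_x/3-w_{a_0}}{K(x,a_0)}-\lambda\sum_{z\in\{b_0,a_1,a_2\}}\frac{K(a_0,z)}{K(x,z)}\,(u_x/3-w_z).$$
For $\lambda\le\lambda_0$, the coefficient of $u_x$ is at least $c$. Hence $|u_x|\le CZ$. Finally, $|u_z|\le C(|u_x|+|w_z|)$ for every support input $z$. ∎

### D.3 Proof of Theorem 3

**Step I. The spectrum.** Take $K=\Theta$ and write $A=A(\Theta)$. Lemma 5 with $\omega=1$, together with the private rows, gives
$$\|u\|_\infty\le C(\|Au\|_\infty+|s_n|)\le C2^n\|Au\|_\infty .$$
So the square matrix $A$ has least singular value at least $c2^{-n}/\sqrt N$. Restricting to the hyperplane $s_n=0$ shows that its second-smallest singular value is at least $c/\sqrt N$.

By Lemma 1(i), $\Phi\succeq(c/N)AA^\top$. Thus $\sigma_{\min}(\Phi)\ge c4^{-n}/N^2$, and all other eigenvalues are at least $\nu_0=c/N^2$. By (9), $e^\top\Phi e\le C4^{-n}$. This proves (a).

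Let $\Pi$ project onto the top $2N-1$ eigenvectors of $\Phi$. Then
$$\|\Pi e\|\le CN2^{-n},\qquad\|(I-\Pi)e\|\ge1. \tag{10}$$
The entries of $\Phi$ are bounded. So the quantities in Lemma 3 satisfy $\nu\ge c/N^2$, $\Lambda\le C\sqrt N$, $\xi\ge cN^{-5/2}$ and $\eta\le CN^2$.

**Step II. Initialization.** Let $l\ge N^{60}$ and $R=N^5$. Then $\beta R\le N^{-10}$ and $R\le cl^{1/10}$. By Markov's inequality, with probability at least $1-1/N$, both Lemma 1(ii) and $\|u(\theta_0)\|\le CN$ hold. We work on this event.

By (2), $\|G_0\|\le CN^{3/2}$. By (3), the left side of (H1) is at most $CN\beta R\le\xi$.

**Step III. Finite-width terms.** Fix $\theta\in\mathcal B$, and take $K=K_\theta$ and $\omega=2/3$. A slot $q$ of level $j$ satisfies $r_q\le C\omega^{-j}|u|_\omega$ and $r_q\le CR$. By (2),
$$\omega^jH_j\le\|G\|+C\beta R\,|u|_\omega .$$
Also $|s_n|\le CR$. Applying Lemma 5 and absorbing the term $C\beta R|u|_\omega$ gives
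$$|u|_\omega\le C\big(\|G\|+R\omega^n\big).$$

The labels at level $j$ are $O(2^{-j})$, so they decay faster than $\omega^{-j}$ grows. Hence $\sum_q|e_q|r_q\le C|u|_\omega$. Combining this with (2) and (9), we get
$$\|\nabla G^\top e\|\le C2^{-n}+C\beta|u|_\omega\le C\beta\|G\|+\gamma,$$
$$|\langle e,G\rangle|\le CR2^{-n}+C\beta R|u|_\omega\le C\beta R\|G\|+\gamma, \tag{11}$$
where $\gamma=CR(2/3)^n$.

The first inequality gives (H2). Since $I-\Pi$ has rank one, (10) and (11) give
$$\|(I-\Pi)G\|\le|\langle(I-\Pi)e,G\rangle|\le|\langle e,G\rangle|+\|\Pi e\|\,\|G\|\le\tfrac12\|G\|+\gamma,$$
which is (H3).

**Step IV. The time bound.** For $t_*=2^{N/4}$, the left side of (4) is at most
$$CN^4+CN^5R\,(2/3)^n2^{N/4}\le CN^4+CN^5R\,\big(2\sqrt2/3\big)^{N/2}.$$
Since $2\sqrt2<3$, this is at most $R$ for large $N$. Lemma 3 therefore keeps $\theta_t$ in $\mathcal B$ for all $t\le2^{N/4}$. Throughout $\mathcal B$, (11) gives
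$$\mathcal L\ge\tfrac54+\tfrac12\|G\|^2-C\beta R\|G\|-\gamma\ge\tfrac54-C(\beta R)^2-\gamma\ge1 .$$
This proves (c). ∎
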